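\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\LL}{\mathcal{L}}

\title{Neural Collapse with a Fixed ETF Classifier:\\ Do We Need More Than $e^x\ge 1+x$?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The last layer of a classification network can be fixed as a simplex equiangular tight frame (ETF). Yang et al.\ proved that, in the layer-peeled model with such a classifier, the features minimizing the cross entropy (CE) loss exhibit neural collapse however imbalanced the classes are. Their proof solves the Karush--Kuhn--Tucker (KKT) equations. A shorter one can be extracted from the literature on balanced training, using the Jensen and Cauchy--Schwarz inequalities. In this paper, we prove the full theorem by expanding one square and applying $e^x\ge1+x$ once. The proof has no multiplier, no intermediate bound to be shown tight, and no equality case to examine. It also shows that the exponentiated loss grows at least quadratically away from the minimizer, with an explicit constant.
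\end{abstract}

\section{Introduction}

A classification network consists of a backbone, which produces features, and a linear classifier, which turns them into logits. Late in training on balanced data, the features of each class concentrate at one point, and these points line up with the classifier vectors to form a simplex ETF. This phenomenon is called \emph{neural collapse} \cite{papyan}. Class imbalance can destroy it when the classifier is learned \cite{fang}.

Yang et al.\ \cite{yang} therefore fix the classifier as a simplex ETF. Their main theorem \cite[Theorem 1]{yang} states that every optimal norm-constrained feature then has maximal length and points along the classifier vector of its class, for any class sizes. Their proof finds the minimizer by solving a nonlinear system. The usual alternative bounds the loss from below and then determines when the bound is attained. Since the theorem already names the minimizer, we ask:

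\emph{Can we simply subtract the loss at that point from the loss at any other point?}

We can, once the loss is exponentiated. At the claimed minimizer, all wrong classes contribute the same amount, which factors out of the difference. What remains is a sum of terms $e^{x_j}-1$, so it is at least $\sum_jx_j$. This last sum is positive because the classifier vectors add up to zero and the feature lies in a ball.

This paper makes three contributions:
\begin{itemize}
\item We prove the main theorem of \cite{yang} at full strength in two displayed formulas, without relying on any earlier result.
\item The same formulas give a quadratic growth bound. Its constant is optimal when the feature dimension is at least the number of classes.
\item As a supplement, we reduce the calculation behind the second theorem of \cite{yang}, on the dot-regression loss, to Pythagoras' theorem, and clarify which quantities it compares.
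\end{itemize}

\section{Related Work}

\textbf{Fixed Classifiers.} Classifiers fixed as regular polytopes were studied in \cite{pernici}, and a fixed ETF was tested in \cite{zhu}. The theorem considered here is due to \cite{yang} and was carried over to incremental learning in \cite{yang2}. Earlier, E and Wojtowytsch \cite{ew} minimized the CE loss over a ball of logits, using Lagrange multipliers, strict convexity and symmetry. They observed that the problem can be solved term by term, so that the class weights play no role. We use the same observation.

\textbf{Lower Bounds for the CE Loss.} The closest argument to ours is that of Lu and Steinerberger \cite{lu}. They write the loss in terms of logit differences and apply Jensen's inequality, which brings out the sum of the classifier vectors. We borrow both this form of the loss and the use of that sum. Related bounds appear in \cite{graf}. Affine lower bounds with a tunable parameter are derived from Jensen's inequality in \cite{fang,zhu}, and this approach remains in use \cite{li}. These studies treat the harder problem of a learnable classifier. Certifying a minimizer by its tangent plane is a textbook idea \cite[Section 4.2.3]{boyd}. \emph{Our contribution is to apply it to each term of the exponentiated loss, where it settles optimality and uniqueness at once.}

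\section{Preliminaries}

\subsection{Simplex ETF}

Throughout, $K\ge2$ is the number of classes, $d\ge K-1$ is the feature dimension, and $E_W,E_H>0$.

\begin{definition}[Simplex ETF]
Vectors $\w_1,\dots,\w_K\in\mathbb{R}^d$ form a simplex ETF of length $\sqrt{E_W}$ if
\begin{equation}\label{gram}
\w_k^T\w_j=E_W\left(\frac{K}{K-1}\delta_{k,j}-\frac1{K-1}\right),\qquad 1\le k,j\le K,
\end{equation}
where $\delta_{k,j}$ is the Kronecker delta.
\end{definition}

The fixed classifier of \cite{yang} satisfies Eq.~(\ref{gram}). Summing Eq.~(\ref{gram}) over $k$ and $j$ gives $\|\sum_j\w_j\|^2=0$, so $\sum_j\w_j=\mathbf 0$.

\subsection{Layer-peeled Model}

Fix such a classifier. The CE loss of a feature $\h$ with label $k$ is $\LL_k(\h)=-\log p_k(\h)$, where $p_k(\h)=e^{\h^T\w_k}/\sum_je^{\h^T\w_j}$. Equivalently,
\begin{equation}\label{ce}
e^{\LL_k(\h)}=\sum_{j=1}^Ke^{\h^T(\w_j-\w_k)}.
\end{equation}
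Let class $k$ have $n_k$ samples, and let $N=\sum_kn_k$. The layer-peeled model \cite{fang} treats their features $\mathbf H=[\h_{k,i}]$ as free variables. With the classifier fixed, it becomes the decoupled model of \cite{yang}:
\begin{equation}\label{dlpm}
\min_{\mathbf H}\ \frac1N\sum_{k=1}^K\sum_{i=1}^{n_k}\LL_k(\h_{k,i}),
\qquad \text{s.t.}\quad \|\h_{k,i}\|^2\le E_H\ \text{ for all } k,i.
\end{equation}
We write
\[
\rho=\sqrt{E_H/E_W},\qquad \h_k^*=\rho\,\w_k,\qquad a=\exp\Big(-\frac{K}{K-1}\sqrt{E_HE_W}\Big).
\]
The point $\h_k^*$ is feasible, since $\|\h_k^*\|^2=E_H$.

\section{Main Results}

\subsection{ETF Classifier}

The first assertion below is Theorem 1 of \cite{yang}. The second is the stronger fact that we prove.

\begin{theorem}\label{main}
For any class sizes $n_1,\dots,n_K$, problem (\ref{dlpm}) has exactly one global minimizer, namely $\h_{k,i}^*=\h_k^*$. In particular,
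\begin{equation}\label{nc}
{\h_{k,i}^*}^T\w_j=\sqrt{E_HE_W}\left(\frac{K}{K-1}\delta_{k,j}-\frac1{K-1}\right),\qquad 1\le k,j\le K,\ 1\le i\le n_k.
\end{equation}
Moreover, for every $k$ and every $\h$ with $\|\h\|^2\le E_H$,
\begin{equation}\label{growth}
e^{\LL_k(\h)}-e^{\LL_k(\h_k^*)}\ \ge\ \frac{aK}{2\rho}\,\|\h-\h_k^*\|^2.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\begin{remark}\label{sharp}
The constant in Eq.~(\ref{growth}) is optimal when $d\ge K$. The $\w_j$ sum to zero, so some unit vector $\vv$ is orthogonal to all of them. Let $\h_\theta=\cos\theta\,\h_k^*+\sqrt{E_H}\sin\theta\,\vv$ and $x=\frac{K}{K-1}\sqrt{E_HE_W}\,(1-\cos\theta)$. At $\h_\theta$, the two sides of Eq.~(\ref{growth}) are $a(K-1)(e^x-1)$ and $a(K-1)x$. Their ratio tends to $1$ as $\theta\to0$.
\end{remark}

\subsection{Dot-Regression Loss}

Yang et al.\ also introduce the dot-regression (DR) loss
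\[
\LL_k^{DR}(\h)=\frac{\left(\h^T\w_k-\sqrt{E_HE_W}\right)^2}{2\sqrt{E_HE_W}},
\]
and compare one projected gradient step for the two losses \cite[Theorem 2]{yang}. Their proof removes the projection by non-expansiveness and then compares the resulting upper bounds on the contraction factors. For a loss $\LL$ and a learning rate $\gamma$, this upper bound is
\[
\bar\eta(\LL,\gamma)=\frac{\|\h-\gamma\nabla\LL(\h)-\h_k^*\|^2}{\|\h-\h_k^*\|^2}.
\]
Their comparison also has a short proof, which is independent of Theorem \ref{main}.

\begin{theorem}\label{dr}
Let $\|\h\|^2=E_H$ with $\h\ne\h_k^*$, and let $\theta$ be the angle between $\h$ and $\w_k$. Suppose that $p_j(\h)$ has the same value $p$ for all $j\ne k$. Then for every $\gamma$,
\begin{equation}\label{eta}
\bar\eta(\LL_k,\gamma)\ \ge\ \frac{1+\cos\theta}{2}\ =\ \bar\eta(\LL_k^{DR},\rho).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{appB}.
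\end{proof}

\begin{remark}\label{projection}
The comparison in \cite{yang} has to be read as one between these upper bounds. If distance is measured after projecting onto the ball, the CE factor can be smaller than $(1+\cos\theta)/2$. Appendix \ref{appB} gives an example.
\end{remark}

\section{Conclusion}

With a fixed ETF classifier, neural collapse under arbitrary imbalance follows from one expanded square and $e^x\ge1+x$. Existence, uniqueness and stability of the minimizer all come from the same inequality. Like the original theorem, the result concerns free features and makes no claim about training a real backbone. Appendix \ref{appC} compares the proof with earlier arguments step by step.

\begin{thebibliography}{99}
\small
\bibitem{boyd} S. Boyd and L. Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.
\bibitem{ew} W. E and S. Wojtowytsch. On the emergence of simplex symmetry in the final and penultimate layers of neural network classifiers. arXiv:2012.05420, 2020.
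\bibitem{fang} C. Fang, H. He, Q. Long, and W. J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. \emph{PNAS}, 118(43), 2021.
\bibitem{graf} F. Graf, C. D. Hofer, M. Niethammer, and R. Kwitt. Dissecting supervised contrastive learning. In \emph{ICML}, 2021. arXiv:2102.08817.
\bibitem{li} Q. Li, H. Xiao, L. Shen, W. Fan, X. Jia, and Y. Huang. Comparing classification and feature learning by analyzing their loss functions in normalized spaces with different scale factors. arXiv:2611.07741, 2026.
\bibitem{lu} J. Lu and S. Steinerberger. Neural collapse with cross-entropy loss. arXiv:2012.08465, 2020.
\bibitem{papyan} V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 117(40), 2020.
\bibitem{pernici} F. Pernici, M. Bruni, C. Baecchi, and A. Del Bimbo. Regular polytope networks. \emph{IEEE Transactions on Neural Networks and Learning Systems}, 33(9), 2022.
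\bibitem{yang} Y. Yang, S. Chen, X. Li, L. Xie, Z. Lin, and D. Tao. Inducing neural collapse in imbalanced learning: Do we really need a learnable classifier at the end of deep neural network? In \emph{NeurIPS}, 2022. arXiv:2203.09081.
\bibitem{yang2} Y. Yang, H. Yuan, X. Li, Z. Lin, P. Torr, and D. Tao. Neural collapse inspired feature-classifier alignment for few-shot class incremental learning. In \emph{ICLR}, 2023. arXiv:2302.03004.
\bibitem{zhu} Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, and Q. Qu. A geometric analysis of neural collapse with unconstrained features. In \emph{NeurIPS}, 2021. arXiv:2105.02375.
\end{thebibliography}

\appendix

\section{Proof for Theorem \ref{main}}\label{appA}

Let $\h=\h_k^*+\uu$ be feasible. Expanding $\|\rho\w_k+\uu\|^2\le E_H=\|\rho\w_k\|^2$ gives
\begin{equation}\label{ball}
-\uu^T\w_k\ \ge\ \frac{\|\uu\|^2}{2\rho}.
\end{equation}
In Eq.~(\ref{ce}), the term $j=k$ is always $1$, and by Eq.~(\ref{gram}) every other term equals $a$ at $\h_k^*$. We subtract term by term, then use $e^x-1\ge x$ and $\sum_j\w_j=\mathbf 0$:
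\begin{equation}\label{chain}
e^{\LL_k(\h)}-e^{\LL_k(\h_k^*)}
= a\sum_{j=1}^K\left(e^{\uu^T(\w_j-\w_k)}-1\right)
\ \ge\ a\sum_{j=1}^K\uu^T(\w_j-\w_k)
= -aK\,\uu^T\w_k.
\end{equation}
Eqs.~(\ref{ball}) and (\ref{chain}) give Eq.~(\ref{growth}), so $\h_k^*$ is the unique minimizer of $\LL_k$ on the ball. Each feature in problem (\ref{dlpm}) has its own summand and its own constraint, so $\h_{k,i}^*=\h_k^*$ is the unique global minimizer. Multiplying Eq.~(\ref{gram}) by $\rho$ gives Eq.~(\ref{nc}). \hfill$\square$

\section{Proof for Theorem \ref{dr}}\label{appB}

Both gradients are parallel to $\w_k$:
\[
\nabla\LL_k(\h)=p\sum_{j\ne k}(\w_j-\w_k)=-Kp\,\w_k,\qquad
\nabla\LL_k^{DR}(\h)=-(1-\cos\theta)\,\w_k.
\]
Write $\h-\h_k^*=-(1-\cos\theta)\rho\,\w_k+\h_\perp$, where $\h_\perp$ is orthogonal to $\w_k$. Neither step changes $\h_\perp$, so the new squared distance to $\h_k^*$ is at least $\|\h_\perp\|^2=E_H\sin^2\theta$. The DR step with $\gamma=\rho$ cancels the other component and attains this value. Dividing by $\|\h-\h_k^*\|^2=2E_H(1-\cos\theta)$ gives Eq.~(\ref{eta}). \hfill$\square$

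\medskip
\noindent\textbf{Example for Remark \ref{projection}.} Let $d\ge K$, fix $\gamma>0$, and take $\h_\theta$ from Remark \ref{sharp} with $0<\theta<\pi/2$. Its wrong-class probabilities are equal. The CE step leads to $\h_\theta+s\h_k^*$ with $s=\gamma Kp/\rho$, which lies outside the ball. Its projection makes an angle $\theta'$ with $\h_k^*$, where $\tan\theta'=\sin\theta/(\cos\theta+s)$. As $\theta\to0$, $s$ tends to some $s_0>0$. Hence the factor after projection, $(1-\cos\theta')/(1-\cos\theta)$, tends to $(1+s_0)^{-2}<1$, while $(1+\cos\theta)/2$ tends to $1$.

\section{Detailed Comparison with Earlier Proofs}\label{appC}

All three arguments below, like ours, reduce to a single feature.

\medskip
\noindent\textbf{KKT conditions.} The proof in \cite{yang} forms the Lagrangian and rules out a zero multiplier. It then shows that the wrong-class logits are negative, deduces that they are equal from the injectivity of $e^x/x$ on $x<0$, and solves back for the feature. This takes seventeen displayed equations. None of these steps occurs in Appendix \ref{appA}.

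\medskip
\noindent\textbf{Convexity and symmetry.} The argument of \cite{ew} uses a multiplier to locate the minimizer, a Hessian computation to prove strict convexity on a hyperplane, and symmetry to identify the minimizer. It is set in logit space, so its conclusion must still be transferred to the features. Appendix \ref{appA} needs none of these steps either.

\medskip
\noindent\textbf{Jensen and Cauchy--Schwarz.} The first assertion of Theorem \ref{main} can be deduced from the balanced result \cite[Corollary 1]{graf} with one sample per class, but that result contains the whole difficulty. The shortest self-contained route we know from earlier work specializes the estimate of \cite{lu} to a fixed ETF:
\[
e^{\LL_k(\h)}\ \ge\ 1+(K-1)\exp\Big(-\frac{K}{K-1}\h^T\w_k\Big)\ \ge\ 1+(K-1)a.
\]
It applies Jensen's inequality to $K-1$ terms and bounds the exponent by Cauchy--Schwarz. It then checks that $\h_k^*$ attains both bounds, and obtains uniqueness from the equality case of Cauchy--Schwarz.

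This route is already short, and our gain over it lies in the tools and logical steps more than in length. Jensen's inequality is itself proved by summing tangent lines at the mean of the exponents. That mean depends on $\h$, so a nonlinear bound remains to be minimized. We take the tangent lines at $\h_k^*$ instead. The resulting bound (\ref{chain}) is linear in $\uu$ and exact at $\uu=\mathbf 0$ by construction, and the constraint (\ref{ball}) makes it positive at every other feasible point. This removes both named inequalities, the attainment check and the equality analysis, and yields Eq.~(\ref{growth}) with no further work.

\end{document}
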